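# What Discriminator Width Buys in Single-Layer GANs: Exact Limits on the Precision and Speed of Subspace Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-layer GAN trained on spiked covariance data is an online subspace learner. At matched hyperparameters, a multi-feature discriminator has been observed to train faster and finish more accurately than a single-feature one. We ask which advantage survives when each discriminator is trained as well as it can be, and answer with exact constants.

The advantage in precision survives. With $q$ discriminator features and $N$ samples in dimension $n$, where $n\log n\ll N\le n^{4/3}$, the smallest attainable squared Grassmann distance is $(B_q+o(1))\,n/N$ for an explicit constant $B_q$. No loss function, discriminator head, generator size or adaptive learning-rate schedule does better. This constant equals that of batch PCA exactly when $q$ is at least the number of true features.

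The advantage in speed does not survive when the feature variances are distinct. Learning from random initialization then takes $(\eta^2/\lambda_{\min}^2+o(1))\,n\log n$ samples at every width, including $q=1$. Here $\eta$ is the noise level and $\lambda_{\min}$ is the smallest feature variance.

## 1 Introduction

Online subspace learning estimates a few directions of high-dimensional data from a stream of samples. Wang, Hu and Lu [2] showed that a single-layer GAN can do this with a discriminator that has only one feature. Bond and Doğan [1] widened the discriminator. They found faster training and better final alignment, with the largest gains near an uninformed initialization.

That comparison holds the hyperparameters fixed. A narrow discriminator could lose it because of a real limitation, or because it needs different training. To separate these explanations, we fix only the width and optimize over the loss and the schedule.

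It is not obvious that any limitation remains. Every discriminator update contains the entire sample, and a large generator has room to store many directions. However, the coefficient multiplying the sample depends on only $q$ projections of it. We show that this gives each sample a budget of $q$ units of attention, of which one feature can use at most one. The budget determines the final error. It is not binding early in training, when all overlaps are small.

Our contributions are the following:

1. We prove an information bound for the stochastic iterates themselves. It covers nonlinear discriminator heads and adaptive schedules, even those that know the true subspace (Theorem 4.3).
2. We determine the optimal error constant for every width and every spectrum, and attain it with the quadratic loss of [1] (Theorem 5.1).
3. For distinct feature variances, we determine the optimal time to learn from random initialization and show that it is independent of the width (Theorem 6.1).

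## 2 Related Work

### 2.1 Training dynamics for GANs

The closest works are [1, 2] and the extension to mismatched second moments in [3]. They derive an ODE for $O(n)$ steps at constant hyperparameters and study its solutions. They do not bound what other schedules can achieve, and our results concern longer horizons. In fixed dimension, Kaji, Manresa and Pouliot [4] show that adversarial estimators are efficient when the discriminator is rich enough. We quantify the loss for a narrow discriminator trained online.

Optimizing the coefficient of an online update goes back to Kinouchi and Caticha [5] and Van den Broeck and Reimann [6], who work with one learned direction in the ODE limit. Our completion of the square is their idea. We combine it with a determinant argument modeled on the elliptical potential lemma for linear bandits [7]. Other lower bounds for online SGD [8, 9] concern the order of the time needed to obtain a nontrivial overlap.

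### 2.2 Subspace learning

Dey [10] finds the exact $n\log n$ threshold of Oja's method for one spike and a constant step size. Theorem 6.1 shows that his best constant is optimal over all the rules considered here. It also shows that one discriminator feature attains it for several spikes together. The mechanism resembles that of single-vector Krylov methods [11].

Our constructions use second moments of random matrix products, as in [12], and iterate averaging [13], recently studied for streaming PCA in [14]. For full width, attainability in Theorem 5.1 is the expected effect of averaging. The new content is the lower bound and its sharpness at every smaller width. Lower bounds for partially observed data [15] do not apply here, since the update contains the whole sample.

## 3 Background and problem formulation

### 3.1 True data model

Samples have the form
$$y=Uc+\sqrt\eta\,a,\qquad c\sim\mathcal N(0,\Lambda),\quad a\sim\mathcal N(0,I_n).$$
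The columns $u_1,\dots,u_d$ of $U$ are orthonormal, $\eta>0$, and $\Lambda$ is diagonal with entries $\lambda_1\ge\dots\ge\lambda_d>0$. Put $A=U\Lambda U^T$, $\Sigma=A+\eta I$ and $x^\perp=(I-UU^T)x$.

### 3.2 Generator and discriminator

The generator $V\in\mathbb R^{n\times p}$ has unit columns $v_1,\dots,v_p$, with $p\ge d$. It produces
$$\tilde y=V\tilde c+\sqrt{\eta_G}\,\tilde a,\qquad \tilde c\sim\mathcal N(0,\tilde\Lambda),\quad \tilde a\sim\mathcal N(0,I_n).$$
The discriminator is $y\mapsto\hat D(W^Ty)$, where $W$ has at most $q$ orthonormal columns. As in [1], we measure error by the Grassmann distance, $\operatorname{dist}^2(U,V)=\sum_{i\le d}\theta_i^2$, where the $\theta_i$ are the principal angles between the column spans.

### 3.3 Training procedure

With $s=W^Ty$ and $\tilde s=W^T\tilde y$, one step computes
$$W^+=W+\tfrac1n\big(y f(s)^T-\tilde y\tilde f(\tilde s)^T\big),\qquad V^+=V+\tfrac1nW\hat f(\tilde s)\tilde c^T. \tag{1}$$
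It then replaces $W^+$ by $W^+(W^{+T}W^+)^{-1/2}$ and normalizes the columns of $V^+$.

SGD on any loss $F(\hat D(s))-\tilde F(\hat D(\tilde s))$ has this form, with the learning rates absorbed into $f,\tilde f,\hat f$. The quadratic loss of [1] gives $f(s)=\tilde f(s)=\tau s$ and $\hat f(s)=\tilde\tau s$.

A **rule of width $q$** chooses $f,\tilde f,\hat f,\tilde\Lambda,\eta_G$ before each step, as functions of the past and of $U$. This includes a deep head $\hat D$ trained alongside $W$. The rule may also end a step with a *restart*, which redraws $W$ uniformly with at most $q$ columns.

A rule is **basic** if it uses the quadratic loss, $\eta_G=0$ and diagonal $\tilde\Lambda$, with all choices fixed in advance and independent of $U$. Our lower bounds hold for all rules, and basic rules attain them.

Throughout, $d,p,q,\Lambda,\eta$ are fixed and $n\to\infty$. Training lasts $N=tn$ steps. The letter $K$ denotes constants, $\tilde O$ hides powers of $\log n$, and "w.h.p." means with probability tending to one. We write $\Pi_X$ for the projection onto the span of $X$, and $|\cdot|$ for the Euclidean or Frobenius norm.

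## 4 Development of the information bound

**Definition 4.1.** Let $X_k=[V_k,W_k]$. The *stored information* about feature $i$ is
$$J_{k,i}=\max_{0\ne x\in\operatorname{span}X_k}\frac{(u_i^Tx)^2}{|x^\perp|^2}.$$

Since $|\Pi_{X_k}u_i|^2\le J_{k,i}/(1+J_{k,i})$, we have
$$\operatorname{dist}^2(U,V_k)\ge\sum_i|(I-\Pi_{V_k})u_i|^2\ge\sum_i\frac1{1+J_{k,i}}. \tag{2}$$

**Definition 4.2.** Let $Q_k=U^TW_k$ and $\Sigma_k=Q_k^T\Lambda Q_k+\eta I$. The posterior mean of $c$ given $s$ is $\hat c_k=\Lambda Q_k\Sigma_k^{-1}s$. The *information rate* and the *cost* of feature $i$ are
$$I_{k,i}=\frac1\eta\,\mathbb E[\hat c_{k,i}^2\mid\text{past}],\qquad b_i=\frac{\eta(\lambda_i+\eta)}{\lambda_i^2}.$$

All results use the following assumptions.

- **(A.1)** Given the past, $c,a,\tilde c,\tilde a$ are independent, with the laws above.
- **(A.2)** The quantities $\|\tilde\Lambda\|$ and $\eta_G$ are at most $(\log n)^K$. Each of $|f(s)|,|\tilde f(s)|,|\hat f(s)|$ is at most $(\log n)^K(1+|s|)^K$. There are at most $t$ restarts.
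- **(A.3)** W.h.p., the smallest eigenvalue of the Gram matrix of $[U,V_0,W_0]$ exceeds a positive constant.

Assumption (A.3) allows warm starts. It also holds for the *uninformed initialization*, in which $W_0$ and the columns of $V_0$ are independent and uniform.

**Theorem 4.3.** *Let $1\le t\le n^{1/3}$. Fix a rule of width $q$, a feature $i$ and a deterministic level $H\in[1/n,n]$. W.h.p., for all $k\le k'\le N$ such that $J_{l,i}\le H$ for every $l<k'$,*
$$J_{k',i}\le J_{k,i}+\frac1n\sum_{l=k}^{k'-1}I_{l,i}+\tilde O\Big(\frac{t\,(H+\sqrt H)}{\sqrt n}\Big). \tag{3}$$
*Moreover, the attention shares $\pi_{k,i}=b_iI_{k,i}$ and the rates satisfy*
$$0\le\pi_{k,i}\le1,\qquad\sum_i\pi_{k,i}\le q,\qquad I_{k,i}\le\frac{\lambda_i^2}{\eta^2}J_{k,i}. \tag{4}$$

The proof is in Appendix A. The first two constraints in (4) govern the end of training. The third, which does not involve $q$, governs the beginning.

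## 5 Final precision

Define
$$B_q=\min\Big\{\sum_{i=1}^d\frac{b_i}{\pi_i}\ :\ 0<\pi_i\le1,\ \sum_i\pi_i\le q\Big\}. \tag{5}$$
The minimizer is $\pi_i=\min(1,\zeta\sqrt{b_i})$, with $\zeta$ chosen so that $\sum_i\pi_i=\min(q,d)$. This is Neyman's allocation [16] with a cap. Weaker features receive more attention.

**Theorem 5.1.** *Let $t=N/n\to\infty$ with $t\le n^{1/3}$, and fix $\varepsilon>0$.*

*(a) Every rule of width $q$ satisfies $\operatorname{dist}^2(U,V_N)\ge(B_q-\varepsilon)\,n/N$ w.h.p.*

*(b) If $t/\log n\to\infty$, there is a basic rule of width $q$ for which, from the uninformed initialization, $(N/n)\operatorname{dist}^2(U,V_N)\to B_q$ in probability.*

The rule in (b) uses the adversarial term to direct attention. By generating some features at their true variance, the generator hides them from the discriminator, which moves to the others. The generator then averages the discriminator's estimates of those other features. The two parts are proved in Appendices B and C.

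## 6 Uninformed initialization

**Theorem 6.1.** *Use the uninformed initialization, and put $N_*=(\eta^2/\lambda_d^2)\,n\log n$.*

*(a) For every fixed $\delta\in(0,1)$ and every rule of any fixed width, $\max_{k\le(1-\delta)N_*}|\Pi_{V_k}u_d|\to0$ in probability.*

*(b) If $\lambda_1>\dots>\lambda_d$, a basic rule of width one achieves $\operatorname{dist}(U,V_N)\to0$ in probability with $N=(1+o(1))N_*$.*

Thus a single-feature discriminator can find all $d$ features in the time needed for the weakest alone. The features become visible one after another, but their waiting times overlap. While the discriminator approaches the strongest feature, its small overlaps with the others grow too. Hiding the strongest feature changes those overlaps by only constant factors, so that progress is kept. The proofs are again in Appendices B and C.

## 7 GANs compared with other subspace learning algorithms

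To first order in $n/N$, batch PCA has squared error $(n/N)\sum_ib_i$ (see [17]). Formula (5) gives
$$B_1=\Big(\sum_i\sqrt{b_i}\Big)^2,\qquad B_q=\sum_ib_i\quad(q\ge d),\qquad 1<\frac{B_q}{B_d}\le\frac dq\quad(q<d).$$
The last upper bound follows by taking $\pi_i=q/d$, and it is attained exactly when all variances are equal.

A single-layer GAN can therefore match PCA if and only if $q\ge d$. Further width brings no first-order gain. Since $B_q$ does not involve $p$, a larger generator cannot compensate for a narrow discriminator.

For the values $\Lambda=\operatorname{diag}(\sqrt5,\sqrt3)$ and $\eta=2$ stated in [1], we get $B_1\approx8.29$ and $B_2\approx4.18$. A single-feature discriminator needs $1.98$ times as many samples for the same high precision. Both widths have $N_*=\frac43n\log n$, the time that optimally tuned Oja's method needs for the weaker spike alone [10].

## 8 Conclusion

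Discriminator width limits the statistical efficiency of a single-layer GAN by exactly the factor $B_q/B_d$. For distinct feature variances, it does not affect the optimal time to learn from an uninformed state, to leading order.

These results concern Gaussian data, fixed ranks and updates of the form (1), which exclude momentum. The attaining rules use knowledge of $\Lambda$ and $\eta$ and vary the generator's latent variances. For constant hyperparameters, we claim only the lower bounds.

## A Proof of the information bound

Fix $i$ and drop it from the notation. Let $\Gamma=(X^\perp)^TX^\perp$.

We first study a *move* $X^+=X+x\varphi^T$. Multiplying both matrices on the right by $\Gamma^{-1/2}$ changes neither their spans nor $\det\Gamma^+/\det\Gamma$. We may therefore take $Y=X^\perp$ orthonormal, with $\varphi$ expressed in this basis. Put
$$m=X^Tu_i,\qquad z=Y^Tx,\qquad \nu=|x^\perp-Yz|,\qquad r(x)=u_i^Tx-m^Tz.$$
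Then $J=|m|^2$. The linear functional $r$ vanishes on $\operatorname{span}X$, has norm $\sqrt{1+J}$, and satisfies $r(Uc)=c_i$.

**Lemma A.1.** *Let $r=r(x)$, $\omega=1+\varphi^Tz$ and $\Delta=\omega^2+\nu^2|\varphi|^2$, with $\nu>0$. Then $\det\Gamma^+=\Delta\det\Gamma$ and*
$$J^+-J=\frac{|\varphi|^2r^2+2\omega\,(m^T\varphi)\,r-\nu^2(m^T\varphi)^2}{\Delta}. \tag{6}$$
*Appending $x$ as a new column instead increases $J$ by $r^2/\nu^2$ and multiplies $\det\Gamma$ by $\nu^2$. In particular, $J^+\le J+r^2/\nu^2$.*

*Proof.* By continuity, assume $\omega\ne0$. Substitute $v'=(I+z\varphi^T)v$, a map of determinant $\omega$, under which $\varphi^Tv=\varphi^Tv'/\omega$. Then
$$|(X^+v)^\perp|^2=v'^T(I+\nu^2\varphi\varphi^T/\omega^2)v',\qquad u_i^TX^+v=(m+r\varphi/\omega)^Tv'.$$
This gives the determinant, and also
$$J^+=(m+r\varphi/\omega)^T(I-\nu^2\varphi\varphi^T/\Delta)(m+r\varphi/\omega),$$
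which expands to (6). For the last claims, append $(x-Xz)/\nu$. Its $\perp$-part is a unit vector orthogonal to $Y$, and its $u_i$-coordinate is $r/\nu$. ∎

**Decomposing a step.** Let $X'=[V^+,\,W-\tilde y\tilde f^T/n]$. By (1),
$$X'=(X+\tilde a\varphi_1^T)(I+M/n),\qquad [V^+,W^+]=X'+y\varphi_2^T,\qquad M=\begin{pmatrix}0&-\tilde c\tilde f^T\\ \hat f\tilde c^T&0\end{pmatrix}.$$
Given the past, $\varphi_1$ depends only on $(\tilde c,W^T\tilde a)$, and $\varphi_2$ only on $s$. A step thus consists of a fake move, a real move, and right multiplications that preserve the span. Put $\sigma^2=1$ for a fake move and $\sigma^2=\eta$ for a real move.

In each move, $x$ is independent of the matrix it modifies. Gaussian tail bounds show that w.h.p., throughout training,
$$|z|,\ |u_i^Tx|,\ |s|,\ |\tilde s|,\ |\tilde c|=\tilde O(1),\qquad \nu^2=\sigma^2n+\tilde O(\sqrt n),\qquad |x|^2=O(n). \tag{7}$$
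The same bounds hold for the Gaussian vectors used in restarts. On this event $M=\tilde O(1)$, and a step increases $J$ by at most $\tilde O((1+J)/n)$.

The vector $\varphi$ can be large, because the columns of $X$ may become nearly dependent. The next lemma controls how often this happens. For each move, define
$$\beta=\sigma^2n|\varphi|^2,\qquad \ell=\frac{\beta}{1+\beta}.$$

**Lemma A.2.** *W.h.p., the sum of $\ell$ over all moves is $\tilde O(t)$.*

*Proof.* By (7), $\Delta-1-\beta=\tilde O((\sqrt\beta+\beta)/\sqrt n)$. Hence
$$\Delta=(1+\beta)\big(1+\tilde O(\sqrt{\ell/n})\big). \tag{8}$$
Since $\log(1+\beta)\ge\ell$, each move raises $\log\det\Gamma$ by at least $\ell/2-\tilde O(1/n)$.

The factor $I+M/n$ and the normalizations multiply $X$ by $I+\tilde O(1/n)$, so they change $\log\det\Gamma$ by $\tilde O(1/n)$. In a restart, deleting unit columns cannot decrease $\det\Gamma$. Appending and orthonormalizing Gaussian columns multiplies it by $1-o(1)$.

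Finally, $\log\det\Gamma_0\ge-K$ by (A.3), and $\log\det\Gamma_N\le0$ by Hadamard's inequality. Summing proves the claim. ∎

**Proof of (3).** We have $r=\tilde O(\sqrt{1+J})$ and $|\varphi|^2/(1+\beta)=\ell/(\sigma^2n)$. Inserting (7) and (8) into (6) gives
$$J^+-J=\frac{2(m^T\varphi)r-\sigma^2n(m^T\varphi)^2}{1+\beta}+\tilde O\Big(\frac{\ell J}{\sqrt n}+\frac\ell n\Big).$$
Reveal the randomness of a step in the order $(\tilde c,W^T\tilde a)$, $\tilde a$, $s$, $y$. Let $\bar r$ be the conditional mean of $r$ just before $x$ is fully revealed. At that point $\varphi$ and $\ell$ are known. Completing the square yields
$$J^+-J\le\frac{\bar r^2}{\sigma^2n}+\mu+\tilde O\Big(\frac{\ell J}{\sqrt n}+\frac\ell n\Big),\qquad \mu=\frac{2(m^T\varphi)(r-\bar r)}{1+\beta}. \tag{9}$$
Here $\mu$ is a martingale difference with conditional variance at most $KJ(1+J)\ell/n$.

For the fake move, the conditional mean of $\tilde a$ lies in $\operatorname{span}W$, so $\bar r=0$.

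For the real move, the conditional mean of $y$ is $U\hat c+\eta W\Sigma_k^{-1}s$. The functional $r$ vanishes on $\operatorname{span}X'$, and the columns of $W$ are within $\tilde O(n^{-1/2})$ of that span. Hence
$$\bar r=\hat c_i+\tilde O\big(\sqrt{(1+J)/n}\big).$$

Now sum (9) over steps that begin with $J\le H$. In these steps $J=\tilde O(H)$ throughout. Also $|\hat c_i|\le K\min(1,\sqrt H)|s|$, because $|W^Tu_i|^2\le\min(1,H)$. There are four errors.

- The remainders in (9) and the restarts contribute $\tilde O(tH/\sqrt n+t/n)$, by Lemmas A.1 and A.2.
- Replacing $\bar r^2$ by $\hat c_i^2$ costs $\tilde O(t\sqrt{H/n}+t(1+H)/n)$.
- Stop the martingale $\sum\mu$ once (7), the bound of Lemma A.2, or the cap $H$ has been violated. Doob's inequality then bounds its maximum by $\tilde O(\sqrt{tH(1+H)/n})$ w.h.p.
- By Doob's inequality again, replacing $\hat c_i^2/\eta$ by its conditional mean $I_{l,i}$ costs $\tilde O(H\sqrt{t/n})$ w.h.p.

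Since $t\ge1$ and $H\ge1/n$, each error fits within the remainder of (3). ∎

**Proof of (4).** We have $I_{k,i}=(\lambda_i^2/\eta)(Q_k\Sigma_k^{-1}Q_k^T)_{ii}$. The last bound follows from $\Sigma_k\succeq\eta I$ and $|W_k^Tu_i|^2\le J_{k,i}$.

The shares $\pi_{k,i}$ are the diagonal entries of
$$(\Lambda+\eta I)^{1/2}Q_k\Sigma_k^{-1}Q_k^T(\Lambda+\eta I)^{1/2}.$$
This matrix has rank at most $q$. Its eigenvalues lie in $[0,1]$, because $Q_k^TQ_k\preceq I$ implies $Q_k^T(\Lambda+\eta I)Q_k\preceq\Sigma_k$. ∎

## B Proofs of the lower bounds

**Theorem 5.1(a).** Apply (3) with $H=2t/b_i$ and $k=0$. By (A.3), $J_{0,i}=O(1)$, and the remainder is $\tilde O(t^2/\sqrt n)=o(t)$. The right side is at most $t/b_i+o(t)$, so the level $H$ is never crossed. Thus, w.h.p.,
$$1+J_{N,i}\le\frac t{b_i}(\bar\pi_i+\epsilon_n),\qquad\bar\pi_i=\frac1N\sum_{k<N}\pi_{k,i},$$
for a deterministic positive sequence $\epsilon_n\to0$. By (4), the numbers $(\bar\pi_i+\epsilon_n)/(1+d\epsilon_n)$ are feasible in (5). Now (2) gives $t\operatorname{dist}^2(U,V_N)\ge B_q/(1+d\epsilon_n)$. ∎

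**Theorem 6.1(a).** Take $i=d$, $N=\lfloor(1-\delta)N_*\rfloor$ and an integer $L>3/\delta$. For $2\le j\le L-1$, let $H_j=n^{-1+j/L}$, and let $k_j$ be the first time that $J_k>H_j$. W.h.p. $J_0=\tilde O(1/n)$, and the one-step bound after (7) gives $J_{k_j}\le2H_j$.

For $j\ge3$, the remainder in (3) at level $H_j$ is $\tilde O(n^{-1+j/(2L)})=o(H_{j-1})$. By (4) and Grönwall's inequality,
$$J_k\le3H_{j-1}\exp\Big(\frac{\lambda_d^2(k-k_{j-1})}{\eta^2n}\Big)\qquad\text{for }k_{j-1}\le k\le\min(k_j,N).$$
If $k_{L-1}\le N$, summing the $L-3$ crossing times gives $N\ge(1-3/L-o(1))N_*$, a contradiction. Hence $|\Pi_{V_k}u_d|^2\le J_k\le n^{-1/L}$ for all $k\le N$, w.h.p. ∎

## C Construction of the optimal rules

The law of the overlaps under a basic rule with uninformed initialization does not depend on $U$, by rotation invariance. Hence neither do the deterministic sequences chosen below.

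### C.1 Two kinds of phase

**Generator phases.** Fix $\rho\in[n^{-3},1]$. Give column $i$ latent variance one and all other columns variance zero. Run $n$ steps with $\tau=0$ and $\tilde\tau=\log(1/\rho)$. Only $v_i$ moves, and each step multiplies its component in $\operatorname{span}W$ by $1+\tilde\tau\tilde c_i^2/n$. Up to normalization, the result is
$$v_i\mapsto\rho'v_i+(1-\rho')\Pi_Wv_i,\qquad\rho'=\rho\,(1+o_P(1)). \tag{10}$$

Suppose that $W=w$ is one vector and that $v_i$ has never had positive latent variance. Then $v_i$ is uniform and independent of $w$, so $|w^Tv_i|\ge1/n$ w.h.p. Taking $\rho=n^{-3}$ gives $v_i=\pm w+O(1/n)$. We call this *copying* $w$ into $v_i$.

**Discriminator phases.** Set $\tilde\tau=0$. To *hide* a set of features, give each column $j$ in the set latent variance $\lambda_j$, and all other columns variance zero. Condition on the start of the phase, and put
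$$C=A-V\tilde\Lambda V^T,\qquad\gamma=\frac\tau{n+\tau\eta},\qquad T=I+\gamma C,\qquad\Xi=yy^T-\tilde y\tilde y^T-\eta I-C.$$
After $k$ steps, the discriminator spans $\Phi_kW$, where $\Phi_k=(T+\gamma\Xi_k)\cdots(T+\gamma\Xi_1)$. The $\Xi_l$ are independent and centered. Gaussian moment formulas give, for unit vectors $e,w$,
$$\mathbb E(e^T\Xi w)^2\le K,\qquad\mathbb E|\Xi w|^2=n\eta\,w^T\Sigma w+O(1),\qquad\mathbb E|\Xi w|^4\le Kn^2. \tag{11}$$
We also have the martingale expansion
$$F_k:=\Phi_k-T^k=\gamma\sum_{l\le k}T^{k-l}\Xi_l\Phi_{l-1}. \tag{12}$$

A *round of length $h$* consists of $k=\lceil h/\gamma\rceil=(1+o(1))hn/\tau$ steps, with $\tau\le1$. By (11), for $l\le k$,
$$\mathbb E|\Phi_lw|^2\le(\|T\|^2+K\gamma^2n)^l\le K_h.$$
Therefore (12) gives
$$\mathbb E|F_kw|^2\le K_h\tau,\qquad\mathbb E(e^TF_kw)^2\le K_h\tau/n. \tag{13}$$

**Lemma C.1.** *Let $\mathcal E$ be a top spectral subspace of $C$, of dimension at most $d$, with positive eigenvalues separated from the rest by a fixed gap. Suppose $W$ has at most $\dim\mathcal E$ columns. Let $z^2$ be the sum of the squared tangents of its principal angles to $\mathcal E$.*

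*There are constants $h_0,\tau_*,K$ such that, after a round of length $h_0$ with $\tau\le\tau_*$, the new value $z'$ satisfies*
$$\mathbb E[z'^2\mathbf 1_{\mathcal A}]\le z^2/4+K\tau$$
*for an event $\mathcal A$ with $\mathbb P(\mathcal A^c)\le K\tau(1+z^2)/n$.*

*Proof.* Choose a basis $E+Z$ of $\operatorname{span}W$, where $E$ has orthonormal columns in $\mathcal E$ and $Z\perp\mathcal E$. Then $|Z|=z$. Let $\varsigma\ge1$ be the least singular value of $T^k$ on $\mathcal E$. By the gap, we can choose $h_0$ so that $T^k$ has norm at most $\varsigma/8$ on the orthogonal complement.

Put $G=F_k(E+Z)$ and $\mathcal A=\{|\Pi_{\mathcal E}G|\le1/2\}$. On $\mathcal A$, the $\mathcal E$-component of $\Phi_k(E+Z)$ has least singular value at least $\varsigma/2$. Hence $z'\le z/4+2|G|$. Both claims follow from (13) when $\tau_*$ is small. ∎

### C.2 Proof of Theorem 5.1(b)

We may assume $q\le d$. Fix small $\delta,h>0$ and a large integer $R$, and set
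$$\tau=\frac{hR}{(1-\delta)t}.$$

**Burn-in.** Choose $\tau_0$ to be $\tau$ times a power of two, within a factor two of $\sqrt{(\log n)/t}$. Note that $\tau_0\to0$. Restart the discriminator, so that $z^2=O_P(n)$. Run $\lceil\log_2n\rceil$ rounds of Lemma C.1 at rate $\tau_0$. Then run further rounds, halving the rate each time, down to $\tau$.

The conditional failure probabilities sum to at most $K\tau_0(z^2+\log n)/n=o_P(1)$. Iterating the lemma shows that the final value satisfies
$$\limsup_n\mathbb P(z^2>L\tau)\le K/L\qquad\text{for every }L>0. \tag{14}$$
A burn-in takes at most $o(N)+Kn/\tau$ steps. These constants do not depend on $\delta,h,R$.

**Stage I: finding a basis.** For $i=1,\dots,d$, hide the features $j<i$, burn in at width one, and copy $w$ into $v_i$. We claim that
$$v_i=u_i+o_P(1),\qquad|v_i^\perp|=O_P(\sqrt\tau). \tag{15}$$
Here the signs of the $u_i$, and the basis within each eigenspace of $A$, are chosen as the stage proceeds.

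Suppose (15) holds for $j<i$. Then $C=A-\sum_{j<i}\lambda_ju_ju_j^T+o_P(1)$. Its spectral subspace $\mathcal E$ for the eigenvalues near $\lambda_i$ satisfies Lemma C.1 w.h.p. It is within $o_P(1)$ of the remaining part of the $\lambda_i$-eigenspace of $A$. If $e\in\mathcal E$ is a unit eigenvector with eigenvalue $\mu$, then
$$\mu e^\perp=-\sum_{j\text{ hidden}}\lambda_j(v_j^Te)\,v_j^\perp=o_P(\sqrt\tau). \tag{16}$$
Together with (14), this proves (15) for $i$.

**Stage II: sharing attention.** The minimizer $\pi$ of (5) lies in $\{\pi\in[0,1]^d:\sum_i\pi_i=q\}$. The vertices of this polytope are the indicators of $q$-element sets. Write $\pi=\sum_S\omega_S\mathbf 1_S$ as a convex combination.

For each $S$ in turn, hide its complement and burn in at width $q$. Then run $\lceil\omega_SR\rceil$ rounds of length $h$ at rate $\tau$. After each round, apply (10) to every $i\in S$. At the $j$th such update of $v_i$, counted over all sets, use $\rho=(j-1)/j$, or $\rho=n^{-3}$ if $j=1$. Column $i$ is updated $R_i\ge\pi_iR$ times.

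The number of these rounds is bounded as $n\to\infty$. We analyze them inductively, checking that (15) persists.

While $S$ is active, the hidden columns do not move, so $C$ is the same in each round. By (15), $C=U_S\Lambda_SU_S^T+o_P(1)$. Its top $q$-dimensional subspace has an orthonormal basis $E=U_S+o_P(1)$, and $E^\perp=o_P(\sqrt\tau)$ by (16). Write $\operatorname{span}W=\operatorname{span}(E+Z)$ with $E^TZ=0$. After the burn-in, $Z=O_P(\sqrt\tau)$.

Over one round,
$$T^kE=E(e^{h\Lambda_S}+o_P(1)),\qquad T^kZ=Z+o_P(\sqrt\tau).$$
Apply (12) to $E+Z$. By (11) and (13), replacing $\Phi_{l-1}(E+Z)$ by $U_Se^{\gamma l\Lambda_S}$ changes the sum by $o_P(\sqrt\tau)$. Replacing $T^{k-l}$ by $I$, or removing the component along $E$, changes it by $O_P(\sqrt{\tau/n})$, since these modifications have bounded rank. Thus the column $z_i$ of $Z$ evolves as
$$z_i'=e^{-h\lambda_i}z_i+\xi_i+o_P(\sqrt\tau),\qquad\xi_i=\gamma\sum_{l\le k}e^{(\gamma l-h)\lambda_i}\Xi_lu_i. \tag{17}$$

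In the expansion of $|\xi_i|^2$, the diagonal terms have total variance $O(\tau^2/k)$ and the cross terms have total variance $O(\tau^2/n)$. Computing the mean by (11) gives
$$|\xi_i|^2=\tfrac12\tau b_i\lambda_i(1-e^{-2h\lambda_i})+o_P(\tau). \tag{18}$$
The first bound in (11) shows that vectors $\xi_i$ from different rounds have inner product $o_P(\tau)$.

Next, $\Pi_Wv_i=(E+Z)x$, where $x$ is within $o_P(1)$ of the coordinate vector of feature $i$. Hence
$$\Pi_Wv_i=u_i+o_P(1),\qquad(\Pi_Wv_i)^\perp=z_i^\perp+o_P(\sqrt\tau).$$
By (10), property (15) persists. Moreover, the final $v_i^\perp$ is the average of the $R_i$ recorded vectors $z_i^\perp$, up to $o_P(\sqrt\tau)$.

In this average, each $\xi_i$ and each value left by a burn-in has coefficient at most $1/(R_i(1-e^{-h\lambda_i}))$. Put $\chi_i=(h\lambda_i/2)\coth(h\lambda_i/2)$, and let $z_S$ be the value in (14) for the set $S$. Then (17) and (18) give
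$$|v_i^\perp|\le\sqrt{\frac{\tau b_i\chi_i}{hR_i}}+\frac K{hR}\sum_Sz_S+o_P(\sqrt\tau).$$
Consequently,
$$\sqrt t\,|v_i^\perp|\le\sqrt{\frac{b_i\chi_i}{(1-\delta)\pi_i}}+\frac K{\sqrt{hR}}\sum_S\frac{z_S}{\sqrt\tau}+o_P(1). \tag{19}$$

**Conclusion.** The number of steps used is at most
$$N\Big[(1-\delta)\Big(1+\frac{2^d}R\Big)+\frac K{hR}+o(1)\Big].$$
This is less than $N$ for large $R$, and any remaining steps are idle. By (15), $\operatorname{dist}^2(U,V_N)\le(1+o_P(1))\sum_{i\le d}|v_i^\perp|^2$, since extra columns can only decrease the angles.

Given $\epsilon>0$, choose $\delta,h$ small and then $R$ large. As $\chi_i\to1$ when $h\to0$, (14) and (19) yield
$$\limsup_n\mathbb P\big(t\operatorname{dist}^2(U,V_N)>B_q+\epsilon\big)\le\epsilon.$$
Let $\epsilon\to0$ slowly with $n$, and combine with part (a). ∎

### C.3 Proof of Theorem 6.1(b)

Use a single discriminator vector $w$. Put
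$$\tau=\frac{\lambda_d}{\eta^2},\qquad\kappa=\frac{\tau^2\eta^2}2,\qquad\alpha_i=\tau\lambda_i-\kappa,\qquad t_i=\frac1{2\alpha_i},\qquad t_0=0.$$
Then $0<t_1<\dots<t_d=\eta^2/\lambda_d^2$.

**Lemma C.2.** *Consider a discriminator phase at this rate. Let $\mathcal H$ be the span of $U$ and the hidden columns. Let $e$ range over an orthonormal eigenbasis of $C$ in $\mathcal H$, with eigenvalues $\mu_e$, and suppose that $\mu_*=\max_e\mu_e\ge\kappa/\tau$. For a unit vector $w$ and $v=k/n=O(\log n)$,*
$$\mathbb E|\Phi_kw|^2=\tilde O\Big(\exp(2\kappa v)+\sum_e(e^Tw)^2\exp(2\tau\mu_ev)+\frac{\exp(2\tau\mu_*v)}n\Big). \tag{20}$$
*Also, $e^T\Phi_kw$ has mean $(1+o(1))\exp(\tau\mu_ev)\,e^Tw$, and variance at most*
$$\frac K{n^2}\sum_{l<k}\exp\big(2\tau\mu_e(k-l)/n\big)\,\mathbb E|\Phi_lw|^2. \tag{21}$$

*Proof.* The mean and variance follow from (11) and (12). For (20), define
$$m_k=\mathbb E|(I-\Pi_{\mathcal H})\Phi_kw|^2,\qquad g_k=\mathbb E|\Pi_{\mathcal H}F_kw|^2,\qquad D_k=|\Pi_{\mathcal H}T^kw|^2.$$
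Their sum is $\mathbb E|\Phi_kw|^2$. Both $A$ and $C$ vanish on the orthogonal complement of $\mathcal H$, so (11) gives
$$m_{k+1}\le\Big(1+\frac{2\kappa}n+\frac K{n^2}\Big)m_k+\frac Kn(g_k+D_k),$$
$$g_{k+1}\le\exp(2\tau\mu_*/n)\,g_k+\frac K{n^2}(m_k+g_k+D_k).$$
The combination $\Psi_k=g_k+m_k(\log n)/n$ therefore satisfies
$$\Psi_{k+1}\le\Big(\exp(2\tau\mu_*/n)+\frac K{n\log n}\Big)\Psi_k+\frac{K\log n}{n^2}D_k.$$
Since $D_k\le\exp(2\tau\mu_*v)$, we obtain $g_k=\tilde O(\exp(2\tau\mu_*v)/n)$. Substituting into the recursion for $m_k$ and summing the exponentials proves (20). ∎

The rule has $d$ stages. In stage $j$, the features $1,\dots,j-1$ are hidden. We maintain two properties at the start of that stage.

First, $v_l=\pm u_l+o_P(1)$ for $l<j$. Since the variances are distinct, $C$ then has simple eigenvalues $\lambda_i+o_P(1)$ for $i\ge j$, with eigenvectors $e_i=u_i+o_P(1)$. Its other eigenvalues are $o_P(1)$.

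Second,
$$|e_i^Tw|=n^{-1/2+\alpha_it_{j-1}+o_P(1)}\qquad(i\ge j). \tag{22}$$
Both properties hold for $j=1$. Each stage has three parts.

**Growth.** Run $\lceil(t_j-t_{j-1})n\log n\rceil$ steps at rate $\tau$. For $i\ge j$ we have $\alpha_it_j\le1/2$. Hence (20) and (22) give
$$\mathbb E|\Phi_kw|^2\le n^{o_P(1)}\exp(2\kappa v)$$
throughout, conditionally on the start of the stage. Since $\tau\lambda_i>\kappa$, (21) bounds the standard deviation of $e_i^T\Phi_kw$ by $n^{-1/2+o_P(1)}\exp(\tau\lambda_iv)$.

For $j\ge2$, this is negligible against the mean, by (22). At the end of the growth part, therefore,
$$|e_i^T\Phi_kw|=\exp(\kappa v)\,n^{-1/2+\alpha_it_j+o_P(1)}. \tag{23}$$

For $j=1$, the same estimates give the upper bound in (23). For the lower bound, $w$ is uniform and independent of $\Phi_k$, so w.h.p.
$$|e_i^T\Phi_kw|\ge\frac{|\Phi_k^Te_i|}{\sqrt n\log n}\ge\frac{|e_i^T\Phi_ke_i|}{\sqrt n\log n}.$$
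Lemma C.2 applied to the vector $e_i$ gives $e_i^T\Phi_ke_i=(1+o_P(1))\exp(\tau\lambda_iv)$. Thus (23) holds for $j=1$ as well.

Taking $i=j$ in (23), and using the second-moment bound, shows that $|\Phi_kw|=\exp(\kappa v)n^{o_P(1)}$. The normalized discriminator thus satisfies (22) with $t_j$ in place of $t_{j-1}$.

**Alignment.** Choose a deterministic $\epsilon_n\to0$ such that $\epsilon_n\log n\to\infty$ and $|e_j^Tw|\ge n^{-\epsilon_n}$ w.h.p. Run $\lceil2\epsilon_n\log n\rceil$ rounds of Lemma C.1 at rate $\sqrt{\epsilon_n}$, with $\mathcal E=\operatorname{span}e_j$. This takes $o(n\log n)$ steps and gives $w=\pm e_j+o_P(1)$.

Over these rounds, $\|T^k\|$ and $\mathbb E|\Phi_kw|^2$ are $n^{O(\epsilon_n)}$. By (12), the fluctuation of each coordinate $e_i^T\Phi_kw$ has variance at most $n^{-1+O(\epsilon_n)}$. This is negligible against its squared mean, because $\alpha_it_j>0$. The exponents of the normalized overlaps are therefore unchanged.

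**Hiding.** Copy $w$ into $v_j$, which takes $n$ steps, and keep $w$ as the discriminator. The next stage has the matrix $C-\lambda_jww^T+O(1/n)$. The last term moves the relevant eigenvectors by $O(1/n)$, which does not affect (22).

For $i>j$, let $e'=e_i+o_P(1)$ be the unit eigenvector of $C-\lambda_jww^T$ with eigenvalue $\mu'=\lambda_i+o_P(1)$. With $P=I-e_ie_i^T$, the eigenvector equation gives
$$(C-\mu')Pe'=\lambda_j(w^Te')Pw.$$
The operator $C-\mu'$ has a bounded inverse on the range of $P$, so
$$w^Te'=(w^Te_i)(e_i^Te')+\lambda_j(w^Te')\,w^TP(C-\mu')^{-1}Pw.$$
Since $w=\pm e_j+o_P(1)$, the last quadratic form tends to $1/(\lambda_j-\lambda_i)$. Solving for $w^Te'$ gives
$$w^Te'=\Big(1-\frac{\lambda_j}{\lambda_i}+o_P(1)\Big)w^Te_i.$$
The factor is nonzero, so (22) holds for stage $j+1$.

After stage $d$, we have $v_i=\pm u_i+o_P(1)$ for every $i\le d$. The total number of steps is $(t_d+o(1))\,n\log n=(1+o(1))N_*$. ∎
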